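\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{alg}{Algorithm}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\reg}{\operatorname{reg}}
\newcommand{\Dec}{\operatorname{Decide}}
\newcommand{\nb}{\overline{\nu}}

\title{The Offset Auction for Noise-Optimal Learning with Partial Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Offset Tree of Beygelzimer and Langford reduces learning with partial
labels over $k$ choices to binary classification, multiplying the binary
regret by $k-1$. We ask what the best multiplier is on a given problem. It is
governed by the amount of reward that noise carries across an offset, a
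quantity $\nb\le k/4$ that need not grow with $k$. Our reduction, the Offset
Auction, turns binary regret $\gamma<1/2$ into policy regret
$2\nb\gamma/(1-2\gamma)+\epsilon$ for any $\epsilon>0$, and a lower bound
matches this expression exactly. The reduction knows nothing about the noise.
For fixed $\gamma$ and $\epsilon$, it evaluates $O(\log^2 k)$ classifiers per
example. A variant learns the best offset for each context. For small binary
regret, its multiplier is asymptotically within a factor of two of optimal at
every problem. With an arbitrarily small additive term, the best worst-case
multiplier lies between $k/2$ and $k/2+2$.
\end{abstract}

\section{Introduction}
This paper asks what it costs to learn from the payoff of one choice per
example, when all learning is delegated to a binary classifier.

Suppose a site shows each visitor one item from a catalogue and logs the
payoff. The Offset Tree~\cite{BL} learns a policy from such logs, with a
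guarantee that degrades linearly in the size of the catalogue. For any given
visitor, however, most items may have almost no chance of paying more than
the best item pays on average. It is natural to hope that these items can be
dismissed for free. The difficulty is that our only means of identifying
them is the same classifier whose mistakes we are guarding against.

\subsection*{Problem Definition}
A \emph{partial label problem} is a distribution $D$ over contexts $x$ and
rewards $(r_1,\dots,r_k)\in[0,1]^k$, where $k\ge2$. A logged example is
$(x,a,r_a,p(a))$, with $a$ drawn from a distribution $p$ that may depend on
$x$ and has full support. Given $x$, let $\mu_a=\E[r_a\mid x]$, and let
$\mu^{(1)}\ge\mu^{(2)}$ be the two largest means. The regret of a possibly
randomized policy $\pi$ is $\reg(\pi,D)=\E[\mu^{(1)}-\mu_{\pi(x)}]$.

Write $z_+=\max(z,0)$ and $z_-=\max(-z,0)$. The \emph{noise at offset $t$} is
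\[
n_x(t)=\sum_{a}\min\big\{\E[(r_a-t)_+\mid x],\ \E[(t-r_a)_+\mid x]\big\}.
\]
A reward contributes to this sum only when it lands on the opposite side of
$t$ from its own mean. We use the noise at the worst offset, and at the best
offset that separates the best choice from the others:
\[
\nb(D)=\E_x\max_t\, n_x(t),\qquad
\nu(D)=\E_x\min_{\mu^{(2)}\le t\le\mu^{(1)}}n_x(t).
\]
The term of choice $a$ is largest at $t=\mu_a$, so
\begin{equation}\label{eq:mad}
2\nu\le 2\nb\le \E\sum_a|r_a-\mu_a|\le 2\,\E\sum_a\mu_a(1-\mu_a)\le k/2 .
\end{equation}
Three examples show the range of these quantities.
\begin{enumerate}
\item If $x$ determines the rewards, then $\nu=\nb=0$.
\item In a multiclass problem, one reward is $1$ and the others are $0$. For
$t\in[0,1]$ we have $n_x(t)\le(1-\mu^{(1)})t+(1-\mu^{(1)})(1-t)$, with
equality between the top two means. So $\nu$ and $\nb$ both equal the Bayes
error rate $e^*$.
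\item If one choice always pays $3/4$ and each other choice pays $0$ or $1/2$
by a fair coin, then $\nb=(k-1)/8$ but $\nu=0$.
\end{enumerate}

\subsection*{Existing Approaches}
A \emph{regret transform} bounds the policy regret by a multiplier times the
regret $\alpha$ of the classifier on the induced binary problem. The Offset
Tree runs a tournament. A node comparing $a$ with $a'$ has importance
$|r_a-\frac12|+|r_{a'}-\frac12|$, and the multiplier is the total expected
importance, which is at most $k-1$. Beygelzimer and Langford note that, given
side information, a median is a better offset than $\frac12$. No choice of
offsets removes the dependence on $k$, though. A node always has expected
importance at least $|\mu_a-\mu_{a'}|$, even when there is no noise.

Reducing to regression gives a bound involving the square root of the
regressor's regret~\cite{BL}. Importance weighting followed by an
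error-correcting tournament~\cite{ECT} has a multiplier of order
$\E\sum_a\mu_a$. This is small when rewards are sparse, but it gains nothing
from rewards that are merely predictable.

\subsection*{Results}
We give a reduction, the Offset Auction, in which the offset moves like a
price. Each choice bids if the classifier says that its mean exceeds the
offset. The offset rises when several choices bid and falls when none does.
Each bid comes from a short boosting procedure (section~\ref{sec:one}), which
makes a choice count in the multiplier only through its noise.

For any $\gamma<1/2$ and $\epsilon>0$, section~\ref{sec:auction} shows that
\begin{equation}\label{eq:main}
\reg(\pi,D)\le\frac{2\nb(D)}{1-2\gamma}\,\alpha+\epsilon
\qquad\text{whenever }\alpha\le\gamma .
\end{equation}
On a multiclass problem with partial labels, the error rate is therefore at
most $e^*/(1-2\gamma)+\epsilon$, whatever the number of classes.
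Section~\ref{sec:best} adds a drift toward the best offset. For small
$\alpha$, this brings the multiplier arbitrarily close to $2\nu(D)$.

Section~\ref{sec:lower} gives lower bounds. At $\alpha=\gamma$, the first
term of~\eqref{eq:main} is exactly the minimax regret at a given noise level,
provided that it is at most $\min\{k\gamma/2,1/8\}$. Moreover, \emph{every}
problem $D$ has arbitrarily small perturbations on which no reduction has a
multiplier below $\nu(D)$.

These results should be read alongside the lower bound of $k-1$ in~\cite{BL},
whose hard problem has no noise. The argument there gives each logged example
an equal share of the induced distribution, so it does not cover reductions
that weight examples by their rewards. We prove by a different argument that
$k-1$ is still optimal for finite reductions with no additive term.
Allowing an arbitrarily small additive term lowers the optimum to $k/2+O(1)$.

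\subsection*{Related Work}
The closest earlier result is in agnostic boosting, introduced by Ben-David,
Long and Mansour~\cite{BLM}. For fully supervised binary classification,
Feldman~\cite{Feldman} boosts a learner with excess error $\gamma$ to error
$\mathrm{OPT}/(1-2\gamma)+\epsilon$, which matches a lower bound of
Gavinsky~\cite{Gavinsky}. Those results compete with a concept class, whereas
a regret transform competes with all predictors. In the latter setting,
\eqref{eq:main} extends their formula to $k$ choices, real rewards and partial
labels. Section~\ref{sec:one} is a per-context version of such boosting, with
capped weights as in MadaBoost~\cite{DW}. What is new here is the measure of
noise, the auction, the learned offset and the lower bounds.

Threshold questions appear in the Probing reduction~\cite{LZ}. Centering
rewards by a fitted or tuned baseline is standard in off-policy
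learning~\cite{DR,RWL,BOPL}, mainly to control variance and overfitting.
London et al.~\cite{BOPL} also boost from logged data, and bound the excess
empirical risk under a weak learning condition. To our knowledge, none of
these works gives a linear regret transform whose multiplier is the noise.
The convex function minimized in section~\ref{sec:best} is, up to a constant,
the bound of Lai and Robbins~\cite{LR} on an expected maximum.

\section{Basic Definitions}\label{sec:defs}
This section describes a class of reductions that contains both the Offset
Tree and ours.

\begin{defn}[Question]
A \emph{question} is a bounded measurable function
$f:\{1,\dots,k\}\times[0,1]\to\mathbb R$. It turns a logged example into a
binary example with label $\I(f(a,r_a)>0)$ and importance $|f(a,r_a)|/p(a)$.
Given $x$, the expected importances of the labels $1$ and $0$ are
\[
P=\sum_a\E[f(a,r_a)_+\mid x],\qquad N=\sum_a\E[f(a,r_a)_-\mid x].
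\]
We call $P+N$ the \emph{mass} of $f$ and $P-N$ its \emph{bias}. The
\emph{loss} of an answer $y\in\{0,1\}$ is its importance weighted regret,
\[
\ell(f,y)=(1-y)P+yN-\min(P,N)=(1-y)(P-N)_++y(N-P)_+ .
\]
\end{defn}

\begin{defn}[Reduction]
A \emph{reduction} is a randomized program that asks a bounded number of
questions and then returns a choice. It learns about $x$ only through the
answers. The \emph{name} of a question consists of its place in the program
and the coins tossed before it. A classifier $c$ supplies the answer
$c(x,\text{name})$, and $\pi_c$ denotes the resulting policy.
\end{defn}

Given $c$, the context and the name determine the question. Let $R$ be the
total loss and $W$ the total mass of a run, both in expectation over $x$ and
the coins. As in~\cite{BL}, we pool the examples of all questions and remove
the importances by rejection sampling~\cite{costing}. This divides the
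weighted measure by $W$. The regret of $c$ on the induced binary distribution
is therefore
\begin{equation}\label{eq:alpha}
\alpha=R/W,
\end{equation}
with $\alpha=0$ if $W=0$. In practice one trains a classifier for each place
in the program, in order, and $\alpha$ is a weighted average of their regrets.

One could also let an example emit both labels. This adds mass without
changing any loss, so our lower bounds cover such reductions too.

\section{The Single Question Case}\label{sec:one}
By~\eqref{eq:alpha}, a question of mass $P+N$ lets the classifier incur
$\alpha(P+N)$ additional loss, anywhere it likes. This section lowers that
allowance to about $2\alpha\min(P,N)$.

\subsection{The Algorithm}
Fix $\gamma,\theta\in(0,\frac12)$ with $2\gamma+3\theta<1$, and fix
$\xi\in(0,1)$. Put
\[
\kappa=1-2\gamma-3\theta,\qquad \lambda=\frac{1-\kappa}{\gamma},\qquad
L=\left\lceil\frac{2\ln(e/\xi)}{\theta^2}\right\rceil .
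\]
Both labels start with a tiny weight, and a label gains weight when the
classifier answers against it.

\begin{alg}[$\Dec(f)$]\leavevmode
\begin{enumerate}
\item Set $A=B=\xi$.
\item Repeat $L$ times. Let $u=\min(1,A)$ and $v=\min(1,B)$. Ask
$(uf_+-vf_-)/L$, receive $y$, and update
\[
A\leftarrow A+\theta u(1-y-\gamma),\qquad B\leftarrow B+\theta v(y-\gamma).
\]
\item Let $U=(A-2)_+/(\theta L)$ and $V=(B-2)_+/(\theta L)$. Toss a uniform
coin $\omega\in[0,1]$ and return $\hat y=\I\big(\omega<V/(U+V)\big)$.
\end{enumerate}
\end{alg}

Notice that $\hat y$ can be recomputed from the $L$ answers and the coin,
without knowing $f$.

\subsection{Regret Analysis}
\begin{lem}[Single Question Regret]\label{lem:decide}
Fix $x$ and any sequence of answers. Let $R_f$ and $W_f$ be the total loss
and mass of the questions asked by $\Dec(f)$. Then $U+V\ge\kappa$, and for all
$\alpha\in[0,\gamma]$,
\[
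R_f-\alpha W_f\ \ge\ \kappa\,\E_\omega\ell(f,\hat y)
-\alpha\lambda\min(P,N)-\xi(P+N).
\]
\end{lem}
\begin{proof}
Both $A$ and $B$ stay positive. Let $\psi(z)=\ln z$ for $z\le1$ and
$\psi(z)=z-1$ for $z\ge1$. For $|\delta|\le\frac12$ we have
$\ln(1+\delta)\ge\delta-\delta^2$, which gives
\[
\psi(z+\delta\min(1,z))\ge\psi(z)+\delta-\delta^2
\]
both when $z\le 1$ and when $z\ge1$. In each step the two values of $\delta$
are at most $\theta$ in size and sum to $\theta(1-2\gamma)$. The final values
of $A$ and $B$ thus satisfy
$\psi(A)+\psi(B)\ge2\ln\xi+\theta L(1-2\gamma-2\theta)$. Since
$\psi(z)\le1+(z-2)_+$, the choice of $L$ yields $U+V\ge\kappa$. Hence
\[
G:=U(P-N)_++V(N-P)_+=(U+V)\,\E_\omega\ell(f,\hat y)
\ge\kappa\,\E_\omega\ell(f,\hat y).
\]
The claimed inequality is affine in $\alpha$, so it suffices to treat
$\alpha=0$ and $\alpha=\gamma$.

For $\alpha=0$, assume $P\ge N$, the other case being symmetric. The value
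$A$ rises only when $y=0$, and then by at most $\theta$. So at least
$(A-2)_+/\theta=UL$ steps have $u=1$ and $y=0$. Each of them has loss
$(P-vN)/L\ge(P-N)/L$. Thus $R_f\ge G$.

For $\alpha=\gamma$, the loss of a step minus $\gamma$ times its mass is
\[
\big[u(1-y-\gamma)P+v(y-\gamma)N-\min(uP,vN)\big]/L .
\]
The first two terms telescope. Using $\theta L\ge1$,
\begin{align*}
R_f-\gamma W_f&\ge\frac{(A-\xi)P+(B-\xi)N}{\theta L}-\min(P,N)\\
&\ge UP+VN-\min(P,N)-\xi(P+N).
\end{align*}
Finally, $UP+VN=G+(U+V)\min(P,N)\ge G+(1-\gamma\lambda)\min(P,N)$.
\end{proof}

\section{The Offset Auction Reduction}\label{sec:auction}
We now turn to $k$ choices. The \emph{threshold question}
\[
f_{a,t}(a',r)=\I(a'=a)(r-t)
\]
has bias $\mu_a-t$, and its values of $\min(P,N)$ sum over $a$ to $n_x(t)$.
If we knew an offset between the top two means, one such question per choice
would suffice. The auction searches for the offset while spending the same
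total weight, namely one per choice.

\subsection{The Offset Auction Algorithm}
The parameters are $\gamma\in(0,\frac12)$, an integer $M\ge2$, and a drift
period $m\in\{2,3,\dots\}\cup\{\infty\}$. Set
\[
h=M^{-3},\qquad T=M^4,\qquad \theta=\frac{\gamma(1-2\gamma)}{3M},\qquad
\xi=\frac{\kappa}{kM^7},
\]
so that $\kappa=(1-2\gamma)(1-\gamma/M)$ and $2\le\lambda\le2+1/M$. Rounds
$1,m+1,2m+1,\dots$ are \emph{drift rounds}. When $m=\infty$ there are none,
and drift will not be needed until section~\ref{sec:best}.

\begin{alg}[Offset Auction]\label{alg:auction}
Fix a balanced binary tree over the choices and set $t_1=0$. For
$s=1,\dots,T$:
\begin{enumerate}
\item \emph{Bid.} For each $a$, let $y_{a,s}=\Dec(f_{a,t_s}/T)$. Choice $a$
\emph{bids} if $y_{a,s}=1$. The \emph{count} of leaf $a$ is $y_{a,s}$.
\item \emph{Count.} Visit the internal nodes from the leaves up. At a node
with leaf set $\Gamma$, add the counts of the children and cap the sum at
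$M$. For each of the $b=\lceil\log_2(M+1)\rceil$ bits $\sigma$ of the result,
call $\Dec$ on
\[
f(a,r)=(2\sigma-1)\,\I(a\in\Gamma)/|\Gamma| .
\]
The count of the node is the number spelled by the returned bits, capped at
$M$. Let $d_s$ be the count of the root.
\item \emph{Drift.} In a drift round, ask
$f(a,r)=\big(\I(r>t_s)-\frac1k\big)/(kT)$ directly, receive $y$, and set
$e_s=2y-1$. In other rounds set $e_s=0$.
\item \emph{Move.} Set $t_{s+1}=t_s+h(d_s-1)+he_s$.
\end{enumerate}
If $t_s\notin[0,1]$, the correct answers are known and are used without
asking. For $t_s<0$, every choice bids and any drift is upward. For $t_s>1$,
no choice bids and any drift is downward.
\end{alg}

Calls to $\Dec$ in one stage (the bids of a round, or one level of the tree)
share a coin, which is tossed after all their questions have been answered.
Step 2 serves only to save computation. It stores the counts in the
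classifier, so that no example has to evaluate all $k$ bids.

The offset walks on the multiples of $h$ in $[-2h,1+Mh]$. In round $s$ it
makes $|d_s-1|$ \emph{bid crossings} of grid edges, followed by $|e_s|$
\emph{drift crossings}. Let $S_s$ be the set of the $d_s$ leftmost bidders.
To find its $i$-th member, descend from the root. Go left if $i$ is at most
the count of the left child, and otherwise subtract that count from $i$ and
go right. If some counts are wrong, we accept whichever leaf is reached.

\begin{alg}[Auction Test]\label{alg:test}\leavevmode
\begin{enumerate}
\item For each round with $d_s=1$, give its bidder one ticket.
\item On each grid edge, pair the first crossing with the second, the third
with the fourth, and so on. Call a pair \emph{good} if both members are bid
crossings. Crossings of an edge alternate in direction, so a good pair joins
a round $s$ with $d_s\ge2$ to a round $s'$ with $d_{s'}=0$. For each good
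pair, give $1/(d_s-1)$ tickets to every member of $S_s$.
\item Return a choice with probability proportional to its tickets, or any
choice if there are none.
\end{enumerate}
\end{alg}

\subsection{The Offset Auction Regret Theorem}
The parameters below do not depend on $D$. The classifier may concentrate its
mistakes on any contexts and questions, including those that set the offset.

\begin{thm}[Offset Auction Regret]\label{thm:main}
Let $\gamma\in(0,\frac12)$, $\epsilon\in(0,1]$, $M=\lceil8/\epsilon\rceil$ and
$m=\infty$. For all partial label problems $D$ and all classifiers $c$ with
binary regret $\alpha\le\gamma$,
\[
\reg(\pi_c,D)\le\frac{2\nb(D)}{1-2\gamma}\,\alpha+\epsilon .
\]
Training on an example or making a prediction takes $O(\log^2k)$ classifier
calls, times a factor polynomial in $1/\epsilon$, $1/\gamma$ and
$1/(1-2\gamma)$.
\end{thm}

The proof uses three quantities attached to a run. Let
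\[
\ell_s=\sum_a\big[(1-y_{a,s})(\mu_a-t_s)_++y_{a,s}(t_s-\mu_a)_+\big].
\]
The total loss of the values returned by $\Dec$ is
\[
\Lambda=\frac1T\sum_s\ell_s+\#\{\text{bits returned wrongly in step 2}\}.
\]
Let $\bar n=\frac1T\sum_sn_x(t_s)$, and let $R'$ be the total loss on the
drift questions. We first bound the policy regret by $\Lambda$.

\begin{lem}\label{lem:tickets}
Fix $x$ and a run of Algorithm~\ref{alg:auction}, with any $m$. The expected
regret $\rho$ of the choice returned by Algorithm~\ref{alg:test} satisfies
$(1-1/m)\rho\le\Lambda+5/M$.
\end{lem}
\begin{proof}
If some bit is wrong, then $\Lambda\ge1\ge\rho$. So assume that all counts
are correct. Let $a^*$ be a best choice and $Z$ the total number of tickets.

Give each round weight one. If $d_s\ne1$, divide this weight equally among
its bid crossings. A good pair then has weight $1+1/(d_s-1)$, which is exactly
the number of tickets it issues. A bid crossing outside the good pairs has
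weight at most one. It is either paired with a drift crossing or is the last
crossing of its edge. There are at most $T/m+1$ drift crossings and
$M^3+M+2$ edges. As $M+3\le M^3$,
\begin{equation}\label{eq:Z}
Z\ge T(1-1/m-2/M).
\end{equation}

Next we add up the regret of the tickets. If $d_s=1$ and the bidder $a$ is not
$a^*$, then $a^*$ did not bid, so
$\mu^{(1)}-\mu_a=(\mu^{(1)}-t_s)+(t_s-\mu_a)\le\ell_s$.

If $d_s\ge2$, we claim that
\begin{equation}\label{eq:up}
\sum_{a\in S_s}(\mu^{(1)}-\mu_a)\le(d_s-1)(\mu^{(1)}-t_s)+\ell_s+\I(d_s=M).
\end{equation}
Split terms as $(\mu^{(1)}-t_s)+(t_s-\mu_a)$ and charge the second parts to
$\ell_s$. If $a^*\in S_s$, its term is zero and only $d_s-1$ terms need
splitting. If $a^*$ did not bid, then $\ell_s$ also covers one copy of
$\mu^{(1)}-t_s$. If $a^*$ bid but is not in $S_s$, then $d_s=M$, and we bound
one term by $1$ and split the others. This proves~\eqref{eq:up}.

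In a good pair $(s,s')$, nobody bids in round $s'$, and $t_{s'}\le t_s+Mh$.
Hence $\mu^{(1)}-t_s\le\ell_{s'}+Mh$. By~\eqref{eq:up}, the tickets of the
pair have total regret at most
\[
\ell_{s'}+\frac{\ell_s}{d_s-1}+Mh+\frac1{M-1}
\le\ell_{s'}+\frac{\ell_s}{d_s-1}+\frac3M .
\]
Round $s'$ is in at most one good pair, and round $s$ is in at most $d_s-1$.
Summing gives $Z\rho\le T(\Lambda+3/M)$. Now apply~\eqref{eq:Z} and
$\rho\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:decide} to every call of $\Dec$, conditioning on $x$ and
the earlier coins. The values of $\min(P,N)$ sum to $\bar n$ over the bids,
since $n_x$ vanishes outside $[0,1]$. They are zero for the stored bits. The
questions handed to $\Dec$ have total mass at most $k+(k-1)bT\le kM^6$. Let
$W'$ be the expected mass of the drift questions. Since $R-\alpha W=0$,
summing and taking expectations gives
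\begin{equation}\label{eq:master}
\kappa\,\E\Lambda+\E R'\le\alpha\lambda\,\E\bar n+\alpha W'+\kappa/M .
\end{equation}
This holds for any $m$, provided that $\alpha\le\gamma$.

For $m=\infty$ we have $R'=W'=0$. Also $\E\bar n\le\nb$, and
\[
\frac\lambda\kappa\le\frac2{1-2\gamma}\cdot\frac{2M+1}{2M-1}
\le\frac2{1-2\gamma}\Big(1+\frac2M\Big).
\]
Write $\beta=2\nb\alpha/(1-2\gamma)$. We may assume $\beta\le1$. Then
$\E\Lambda\le\beta+3/M$, and Lemma~\ref{lem:tickets} gives
$\reg(\pi_c,D)\le\beta+8/M$.

It remains to count classifier calls. Reading any count takes at most $bL$
calls, because the output of $\Dec$ does not require its question. All the
offsets follow from the counts of the root and the drift answers. An example
with choice $a$ has nonzero importance only at leaf $a$, at its ancestors and
in the drift questions. Forming these questions requires only the offsets and
the counts of the children of those ancestors. Training therefore takes
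$O(TbL\log k)$ calls. To predict, draw a round and an index $i$ according to
the tickets, which depend only on the walk, and descend the tree once. This
takes $O((T+\log k)bL)$ calls. Finally, $L=O(\theta^{-2}\log(kM/\kappa))$.
\end{proof}

If $\alpha>\gamma$, then trivially $\reg(\pi_c,D)\le\alpha/\gamma$. Together
with~\eqref{eq:mad}, this removes the condition on $\alpha$.

\begin{cor}\label{cor:worst}
For all $D$ and $c$, the choice $\gamma=1/4$ gives
$\reg(\pi_c,D)\le4\max\{\nb(D),1\}\,\alpha+\epsilon$. The choice
$\gamma=2/(k+4)$ gives $\reg(\pi_c,D)\le(k/2+2)\,\alpha+\epsilon$.
\end{cor}

\noindent\textbf{Note:}\quad
The reduction can also be made consistent. Run an Offset Tree with
importances divided by $k-1$, and compare its output with that of the auction
at one further Offset Tree node. If $\alpha=0$, the result is optimal. The
additional questions have mass at most $2$, and the last comparison adds at
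most its own loss to the regret. The proof above then gives
Theorem~\ref{thm:main} with $\nb+1$ in place of $\nb$.

\section{Learning the Best Offset}\label{sec:best}
The bids push the offset into the interval between the top two means. This
section shows that the drift finds the best point of that interval.

Fix $x$ and number the choices so that $\mu_1\ge\mu_2\ge\dots\ge\mu_k$. With
expectations conditioned on $x$, let
\begin{equation}\label{eq:F}
F(t)=\E(t-r_1)_++\sum_{a\ge2}\E(r_a-t)_+ .
\end{equation}
Then $F\ge n_x$, with equality on $[\mu_2,\mu_1]$. The function $F$ is convex
and $k$-Lipschitz, with right derivative $F'(t)=1-\sum_a\Pr(r_a>t)$. Let $t^*$
minimize $F$ on $[\mu_2,\mu_1]$, so that $\nu(D)=\E_xF(t^*)$.

The best offset is thus the $(1-1/k)$-quantile of the reward of a uniformly
random choice, clipped to lie between the top two means. For $k=2$, this
quantile is the median suggested in~\cite{BL}. The next theorem obtains the
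benefit of $t^*$ with no side information.

\begin{thm}[Learned Offset Regret]\label{thm:best}
Let $m\ge14$ be an integer, $\gamma=1/m$, $\epsilon\in(0,1]$ and
$M=\lceil18/\epsilon\rceil$. For all $D$ and all classifiers $c$ with binary
regret $\alpha\le\gamma^2/k$,
\[
\reg(\pi_c,D)\le\frac{2\nu(D)+\gamma}{1-7\gamma}\,\alpha+\epsilon .
\]
The same bound holds for all $\alpha\le\gamma$ with $\nb(D)$ in place of
$\nu(D)$.
\end{thm}

For fixed $\gamma$, the condition $\alpha=O(1/k)$ is also the one under which
the bound $(k-1)\alpha$ is informative.

\begin{proof}
The main step is to show that every run satisfies
\begin{equation}\label{eq:drift}
\bar n\le F(t^*)+km\,(\Lambda+2R'+2/M).
\end{equation}
If a bit is wrong, this follows from $\bar n\le k/4$. Assume that all counts
are correct, and define
\[
\phi(t)=\operatorname{sign}(t-t^*)\,\big(F(t)-F(t^*)\big)_+,\qquad
\Phi(t)=\int_{t^*}^t\phi .
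\]
Then $\phi$ is $k$-Lipschitz, $\Phi\ge0$ and $\Phi(0)\le k/2$. A round moves
the offset by at most $Mh$, so
\[
\Phi(t_{s+1})\le\Phi(t_s)+h\phi(t_s)(d_s-1+e_s)+kM^2h^2/2 .
\]
Summing over $s$ and dividing by $hT=M$,
\begin{equation}\label{eq:pot}
-\frac1T\sum_s\phi(t_s)e_s\le\frac1T\sum_s\phi(t_s)(d_s-1)+\frac kM .
\end{equation}

A term on the right can be positive in two ways. If $t_s>t^*$ and $d_s\ge2$,
at least $d_s-1$ bidders have means at most $\mu_2\le t^*$, so
$\ell_s\ge(d_s-1)(t_s-t^*)$. If $t_s<t^*$ and $d_s=0$, then
$\ell_s\ge\mu_1-t_s\ge t^*-t_s$. Since $|\phi(t)|\le k|t-t^*|$, we always have
$\phi(t_s)(d_s-1)\le k\ell_s$.

Now consider a drift round with $\phi(t_s)\ne0$. Convexity gives
$|\phi(t_s)|\le F'(t_s)(t_s-t^*)$, so $F'(t_s)$ and $\phi(t_s)$ have the same
sign. The drift question has bias $-F'(t_s)/(kT)$. A correct answer therefore
gives $-\phi(t_s)e_s=|\phi(t_s)|$. A wrong answer gives $-|\phi(t_s)|$. It can
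occur only when $t_s\in[0,1]$, and its loss is then
$|F'(t_s)|/(kT)\ge|\phi(t_s)|/(kT)$. So~\eqref{eq:pot} implies
\[
\frac1T\sum_{\text{drift rounds }s}|\phi(t_s)|\le k(\Lambda+2R'+1/M).
\]
For any round $s$, let $s_0\le s$ be the latest drift round. Then
$n_x(t_s)\le F(t^*)+|\phi(t_{s_0})|+kmMh$, and each $s_0$ serves at most $m$
rounds. Averaging over $s$ proves~\eqref{eq:drift}.

Substitute~\eqref{eq:drift} into~\eqref{eq:master}. We have
$\alpha\lambda km\le3\gamma$, $\kappa\ge1-3\gamma$ and $W'\le\gamma+1/T$. Since
$6\gamma\le1$, the terms in $R'$ can be dropped, leaving
\[
(1-6\gamma)\,\E\Lambda\le(2\nu+\gamma)\alpha
+\frac{\alpha\nu+6\gamma+1}M+\frac\alpha T\le(2\nu+\gamma)\alpha+\frac4M ,
\]
where we used $\alpha\nu\le1$. Lemma~\ref{lem:tickets} now gives
$(1-7\gamma)\reg(\pi_c,D)\le(2\nu+\gamma)\alpha+9/M$, and
$1-7\gamma\ge\frac12$. For the second statement, we may assume
$\alpha\nb\le1$ and use $\E\bar n\le\nb$ in place of~\eqref{eq:drift}.
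\end{proof}

\section{Lower Bounds}\label{sec:lower}
The lower bounds come from a useful feature that the classifier overlooks.

Say that $D'$ \emph{adds a hint} to $D$ if its contexts are pairs $(x,z)$ and,
for every $a$, the law of $(x,r_a)$ is the same as under $D$. Given a
reduction, let $c_0$ ignore $z$ and answer each question optimally for $D$.
This defines $c_0$ by induction along the program. For a question $f$, put
\[
\delta_a(z)=\E[f(a,r_a)\mid x,z]-\E[f(a,r_a)\mid x].
\]

\begin{lem}\label{lem:hint}
Suppose that $\frac12\E[\,|\delta_a(z)|\mid x]\le\eta\,\E[\,|f(a,r_a)|\mid x]$
for all $x$, $a$ and $f$. Then, for every reduction, $c_0$ has binary regret
at most $\eta$ on $D'$. Its policy regret on $D'$ is at least the optimal
expected reward of $D'$ minus that of $D$.
\end{lem}
\begin{proof}
Given $x$, the run does not depend on $z$. So the policy earns no more than
the optimum of $D$, and each question has the same expected mass as under
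$D$. The hint shifts the bias by $\delta=\sum_a\delta_a(z)$, which has mean
zero. The answer was optimal before the shift, so its loss is at most
$\delta_+$ if it is $0$ and at most $\delta_-$ if it is $1$. Both have
expectation $\frac12\E|\delta|\le\sum_a\frac12\E|\delta_a|$, which is at most
$\eta$ times the mass. Now use~\eqref{eq:alpha}.
\end{proof}

Our first application matches Theorem~\ref{thm:main}, including its
denominator.

\begin{thm}[Minimax Lower Bound]\label{thm:minimax}
Let $\gamma\in(0,\frac12)$, $j=\min\{k,\lfloor1/(2\gamma)\rfloor\}$ and
$0\le\nu_0\le j(1-2\gamma)/4$. There is a problem $D'$ with $\nb(D')=\nu_0$
such that every reduction has a classifier $c$ with binary regret at most
$\gamma$ and
\[
\reg(\pi_c,D')\ge\frac{2\nu_0\gamma}{1-2\gamma}.
\]
\end{thm}
\begin{proof}
Let $D$ have one context. The first $j$ rewards are independent fair coins
in $\{0,1\}$, and any others equal $\frac12$. With probability $2j\gamma\le1$,
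the hint names one of the $j$ coins uniformly at random and shows its
outcome. Otherwise it is blank.

For a coin $a$, we have $|\delta_a|=\frac12|f(a,1)-f(a,0)|\le\E|f(a,r_a)|$
with probability $2\gamma$, and $\delta_a=0$ otherwise. For the other choices,
$\delta_a=0$. Lemma~\ref{lem:hint} therefore applies with $\eta=\gamma$. A
revealed $1$ raises the best mean from $\frac12$ to $1$, and a revealed $0$
leaves it at $\frac12$. So the regret is at least $j\gamma/2$.

Each hidden coin contributes $\frac14$ to $\max_tn_x(t)$, so
$\nb(D')=j(1-2\gamma)/4$. This proves the theorem for the largest $\nu_0$.
For smaller $\nu_0$, mix in a context on which all rewards equal $\frac12$
and the hint is blank. This scales the noise and the regret bound by the same
factor.
\end{proof}

The theorem covers all regret values up to
$j\gamma/2\ge\min\{k\gamma/2,1/8\}$. Taking $\gamma=1/(2k)$ shows that any
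guarantee $\reg\le C\alpha+\epsilon$ valid for all problems has
$C\ge(1-4\epsilon)k/2$. As $\epsilon\to0$, the worst-case multiplier in
Corollary~\ref{cor:worst} is thus within an additive $2$ of optimal.

The second application starts from an arbitrary problem.

\begin{thm}[Lower Bound at Every Problem]\label{thm:local}
For every $D$ and $\eta\in(0,1/k]$, there is a problem $D_\eta$ that adds a
hint to $D$, blank with probability at least $1-k\eta$, with the following
property. Every reduction has a classifier $c$ with binary regret at most
$\eta$ on $D_\eta$ and
\[
\reg(\pi_c,D_\eta)\ge\nu(D)\,\eta .
\]
Furthermore, $\nu(D_\eta)\to\nu(D)$ as $\eta\to0$.
\end{thm}
\begin{proof}
Fix $x$ and use the notation of section~\ref{sec:best}. The subgradients of
$F$ at $t^*$ are the numbers $q_1-Q$, where $Q=\sum_{a\ge2}q_a$,
\[
\Pr(r_1<t^*)\le q_1\le\Pr(r_1\le t^*),\qquad
\Pr(r_a>t^*)\le q_a\le\Pr(r_a\ge t^*)\quad(a\ge2).
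\]
Since $t^*$ minimizes $F$ on $[\mu_2,\mu_1]$, we can choose these numbers so
that $q_1>Q$ only if $t^*=\mu_2$, and $q_1<Q$ only if $t^*=\mu_1$. Splitting
ties with an independent coin, choose events $E_a$ of probability $q_a$ with
\[
\{r_1<t^*\}\subseteq E_1\subseteq\{r_1\le t^*\},\qquad
\{r_a>t^*\}\subseteq E_a\subseteq\{r_a\ge t^*\}\quad(a\ge2).
\]

Let $I_1=[0,\eta q_1)$, and partition $[0,\eta Q)$ into intervals
$I_2,\dots,I_k$ of lengths $\eta q_2,\dots,\eta q_k$. The hint is
$z=\{a:\zeta\in I_a\}$, for $\zeta$ uniform on $[0,1]$. It is one of
$\emptyset$, $\{1\}$, $\{a\}$ and $\{1,a\}$ with $a\ge2$, and
$\Pr(z\ne\emptyset)\le(k-1)\eta\le1-\eta$.

Draw the rewards independently given $z$. If $a\in z$, use the law of $r_a$
conditioned on $E_a$. If $a\notin z\ne\emptyset$, use its original law. If
$z=\emptyset$, use the law whose density with respect to the original is
\[
1+\frac{\eta\,\big(q_a-\Pr(E_a\mid r_a)\big)}{\Pr(z=\emptyset)} .
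\]
This density is nonnegative, and it restores the original law of $r_a$ on
average over $z$.

Now $\delta_a$ has mean zero. It takes one value when $a\in z$, another when
$z=\emptyset$, and is zero otherwise. Hence
\[
\tfrac12\E|\delta_a|=\big|\E[\delta_a\I(a\in z)]\big|
=\eta\,\big|\E[(\I(E_a)-q_a)f(a,r_a)]\big|\le\eta\,\E|f(a,r_a)| ,
\]
and Lemma~\ref{lem:hint} applies.

Consider the policy that picks $a$ on $\{a\}$ and $\{1,a\}$, picks $2$ on
$\{1\}$, and picks $1$ on $\emptyset$. Write $g_1=t^*-\E[r_1\mid E_1]$ and
$g_a=\E[r_a\mid E_a]-t^*$. Compared with always picking $1$, the policy gains
$g_1+g_a$ on $\{1,a\}$. The hint $\{a\}$ occurs only if $t^*=\mu_1$, so the
gain there is $g_a$. The hint $\{1\}$ occurs only if $t^*=\mu_2$, so the gain
there is $g_1$. The total gain is $\eta\sum_aq_ag_a=\eta F(t^*)$, whose
average over $x$ is $\eta\,\nu(D)$.

Finally, as $\eta\to0$, the reward laws under the blank hint converge to the
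original laws in total variation, uniformly in $x$. The means and the
$k$-Lipschitz functions $n_x$ then converge uniformly, so
$\nu(D_\eta)\to\nu(D)$.
\end{proof}

The proof works even for a reduction that knows $D$ and reads $x$, as long as
it learns about $z$ only through the classifier. On $D_\eta$,
Theorem~\ref{thm:best} guarantees regret $(2\nu(D)+o(1))\eta$ as $\gamma$ and
$\epsilon/\eta$ tend to zero with $\eta\le\gamma^2/k$. So designing a
reduction for one particular problem gains at most a factor of two.

Our last result shows that the additive term is needed to get below $k-1$. It
proves the lower bound stated in~\cite{BL} for finite reductions with
arbitrary importances.

\begin{prop}
Suppose that a reduction draws its questions from a finite set and satisfies
$\reg(\pi_c,D)\le C\alpha$ for all $D$ and $c$. Then $C\ge k-1$.
\end{prop}
\begin{proof}
Use rewards in $\{0,1\}$. The bias of $f$ is then affine in the means, with
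slopes $w_a=f(a,1)-f(a,0)$. For all but finitely many $t\in(0,1)$, every
question with zero bias at $(t,\dots,t)$ has $\sum_aw_a=0$. Fix such a $t$,
and let $c$ answer optimally for these means, ignoring the context.

Let $x$ be uniform on $\{1,\dots,k\}$, with $\mu_x=t+\Delta$ and all other
means equal to $t$. The policy regret is $\Delta(k-1)/k$. For small
$\Delta>0$, only questions with zero bias at $(t,\dots,t)$ incur loss. Each
has expected loss $\frac\Delta{2k}\sum_a|w_a|$ and mass at least
$\tau\sum_a|w_a|$, where $\tau=\min(t,1-t-\Delta)$. Thus
$\alpha\le\Delta/(2k\tau)$ and $C\ge2\tau(k-1)$. Let $\Delta\to0$ and then
$t\to\frac12$.
\end{proof}

\section{Discussion}
In a reduction from partial labels to binary classification, a choice costs
only as much as its noise reaches across the offset. At binary regret $\gamma$
and noise level $\nb$, the minimax policy regret is
$2\nb\gamma/(1-2\gamma)$ throughout the range of Theorem~\ref{thm:minimax}.
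Near any single problem, the best multiplier lies between $\nu$ and $2\nu$. We
have not determined the exact constant within this last interval.

Like every regret transform, these bounds are relative to the classifier.
They do not say how many examples are needed to make $\alpha$ small, and that
number can still grow with $k$. We have also made no attempt to optimize the
polynomial dependence on $1/\epsilon$, which is too large for direct use. It
would be interesting to know whether $O(\log(k/\epsilon))$ classifier calls
can achieve the same multiplier.

\end{document}
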